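# A sharp approximation threshold for bilevel ESG multi-portfolio selection in hierarchical markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bilevel model of Cesarone et al. (2023), a firm pays account-specific incentives to maximize the total ESG score of portfolios coupled by market impact. Their algorithm has KKT limit points. We ask how far this can be strengthened to a global guarantee. Suppose that scores lie in $\{0,\dots,m\}$, that market impact, risk and constraints follow a hierarchical classification of width $s$ (for instance, $s$ sectors), and that there is a greatest admissible incentive vector. We prove that this vector attains at least $1/(1+sm)$ of the optimal score, as does the first iterate of the algorithm started there. The factor is tight, and for polyhedral incentive sets every smaller factor is NP-hard to achieve. For box-shaped incentive sets, every factor below $1+sm/100$ is NP-hard. With sufficiently many sectors, it is NP-hard to tell whether incentives can make 99% of the capital green or at most 1%.

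**Keywords** Multi-portfolio selection · ESG incentives · Bilevel optimization · Network flows · Hardness of approximation

**Mathematics Subject Classification** 90C26 · 90C35 · 90C60 · 91A65 · 91G10

## 1 Introduction

A firm that manages many accounts can pursue a sustainability target by rewarding its clients for holding assets with high Environmental, Social and Governance (ESG) scores. Since their trades are executed together, the clients interact through market impact. This interaction has been modeled as a Nash game (Yang et al. 2013; Lampariello et al. 2021). Cesarone et al. (2023) add an upper level, at which the firm chooses one incentive rate per account to maximize the total score at equilibrium. They give a sequential convex approximation (SCA) method and prove that its limit points are KKT solutions. Their analysis does not compare these solutions with the global optimum.

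Bilevel programs are hard in general (Jeroslow 1985; Hansen et al. 1992). So are several incentive problems in which the leader maximizes welfare or profit net of payments (see, e.g., Ohayon et al. 2026; Klimm et al. 2026). These results do not settle the ESG model, where the leader maximizes the very quantity it subsidizes and payments do not enter its objective. One might expect that giving everybody the largest admissible rate is optimal.

This is false. An account that receives a smaller rate may move into a low-rated asset, raise its trading cost, and push another account into a high-rated one. The effect can then repeat from sector to sector. We determine its worst-case size for markets with a hierarchical classification of width $s$, scores in $\{0,\dots,m\}$, and a greatest admissible incentive vector (Assumption B below). The results hold for every fixed lower-level tolerance.

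- The greatest incentive vector is optimal within a factor $1+sm$, whatever the numbers of accounts and assets. The SCA method started there inherits this guarantee (Theorem 3.1 and Corollary 3.2).
- For every $s$ and $m$, the loss of the greatest vector can be arbitrarily close to $1+sm$, even if the incentive set is a box (Proposition 4.3).
- Unless P = NP, no polynomial-time algorithm has a smaller factor for polyhedral incentive sets. Under the Unique Games Conjecture, this remains true when the only constraints are bounds and requirements that one client's rate be at least another's (Theorem 4.4).
- For boxes, every factor below $1+sm/100$ is NP-hard (Theorem 4.5). Hence, without a bound on $s$, no constant factor is achievable in polynomial time unless P = NP, even with binary scores (Corollary 4.6).

To our knowledge, no such bounds have been published for this model. The closest results in spirit are those of Roughgarden (2006), who shows that building every edge is an optimal approximation algorithm for network design under Braess's paradox, and of Harks and von Falkenhausen (2016), who bound the damage caused by a favorable price shock in multimarket Cournot competition. Our upper bound compares optimal flows through cycle decompositions, a technique of Granot and Veinott (1985). For $s=m=1$, it recalls the classical factor two between maximal and maximum matchings.

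Section 2 states the model and the assumptions. Section 3 proves the guarantee, Sect. 4 proves the lower bounds, and Sect. 5 concludes.

## 2 Problem model

### 2.1 The bilevel program

There are $K\ge2$ assets, with score vector $e$, and $N$ accounts. Account $\nu$ has a budget $b^\nu>0$, current position $v^\nu$, expected returns $\mu^\nu$, covariance matrix $\Sigma^\nu\succeq0$ and risk aversion $\rho^\nu\ge0$. It chooses portfolio weights $y^\nu$ in a nonempty compact convex set $Y_\nu$. We write

$$x^\nu\triangleq b^\nu y^\nu,\qquad d^\nu\triangleq b^\nu(y^\nu-v^\nu),\qquad d\triangleq\sum_\nu d^\nu,\qquad Y\triangleq\prod_\nu Y_\nu .$$

Given its incentive rate $\tau^\nu$ and the market impact matrix $\Omega\succeq0$, the account minimizes

$$-(\mu^\nu+\tau^\nu e)^\top x^\nu+\tfrac{\rho^\nu}{2}(x^\nu)^\top\Sigma^\nu x^\nu+(d^\nu)^\top\Omega d .$$

The Nash equilibria are the minimizers over $Y$ of the convex potential

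$$p(\tau,y)\triangleq\sum_\nu\Big[-(\mu^\nu+\tau^\nu e)^\top d^\nu+\tfrac{\rho^\nu}{2}(x^\nu)^\top\Sigma^\nu x^\nu+\tfrac12(d^\nu)^\top\Omega d^\nu\Big]+\tfrac12 d^\top\Omega d. \tag{1}$$

This is the potential of Cesarone et al. (2023), up to an affine function of $\tau$ that plays no role. We keep their standing condition, which makes the equilibrium unique.

**Assumption A** Each matrix $\Omega+\rho^\nu\Sigma^\nu$ is positive definite.

For a tolerance $\epsilon\ge0$, let

$$SOL_\epsilon(\tau)\triangleq\{y\in Y:\ p(\tau,y)\le\min_{y'\in Y}p(\tau,y')+\epsilon\}.$$

Given a nonempty compact convex set $T\subseteq\mathbb R^N_+$, the firm's problem is

$$\underset{\tau,y}{\text{maximize}}\ \ S(y)\triangleq\sum_\nu e^\top x^\nu\quad\text{s.t.}\quad\tau\in T,\ y\in SOL_\epsilon(\tau). \tag{P}$$

The cases $\epsilon=0$ and $\epsilon>0$ are problems (5) and (7) of Cesarone et al. (2023). We denote the optimal value by $OPT_\epsilon$ and put

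$$V_\epsilon(\tau)\triangleq\max\{S(y):y\in SOL_\epsilon(\tau)\}.$$

An *$\alpha$-approximation* is a feasible pair $(\tau,y)$ with $S(y)\ge OPT_\epsilon/\alpha$.

### 2.2 Hierarchical markets

For a set $A$ of assets, $\mathbf 1_A$ is its indicator vector and $x(A)\triangleq\mathbf 1_A^\top x$. We write $u_k$ for the $k$th unit vector and $\mathbf 1$ for the all-ones vector.

A *hierarchy* is a family $\mathcal H$ of nonempty sets of assets, any two of which are nested or disjoint, that contains the singletons and the set of all assets. Under inclusion, it is a rooted tree whose leaves are the assets. Its *width* is the largest number of vertex-disjoint paths that each join two distinct leaves. A matrix is *adapted* to $\mathcal H$ if it is a nonnegative combination of the matrices $\mathbf 1_A\mathbf 1_A^\top$, $A\in\mathcal H$. The associated quadratic forms are laminar convex functions (see Murota 2003).

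The main example is a partition into $s$ sectors. Its width is at most $s$, because every path between leaves meets a sector node. An adapted matrix then has asset-specific terms, one common term per sector, and a market-wide term. Nonnegative diagonal matrices are adapted to a hierarchy of width one.

**Assumption B** For some integers $s,m\ge1$, the following hold.

(i) All scores belong to $\{0,1,\dots,m\}$.

(ii) The matrix $\Omega$ is adapted to a hierarchy $\mathcal H$ of width at most $s$.

(iii) For each $\nu$, there is a hierarchy $\mathcal H_\nu\supseteq\mathcal H$ to which $\Sigma^\nu$ is adapted. The set $Y_\nu$ is the unit simplex, possibly with additional lower and upper bounds on $y^\nu(A)$ for $A\in\mathcal H_\nu$.

(iv) There is $\bar\tau\in T$ with $\tau\le\bar\tau$ componentwise for all $\tau\in T$.

Condition (iv) holds for boxes. It also holds for nonempty intersections of boxes with constraints $\tau^\nu-\tau^\lambda\le c_{\nu\lambda}$, which limit discrimination between clients, since these sets are closed under componentwise maxima.

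## 3 What the greatest incentives guarantee

The function $V_\epsilon$ need not be monotone, but the gain from lowering incentives is bounded.

**Theorem 3.1** *Under Assumptions A and B, for every $\epsilon\ge0$,*

$$OPT_\epsilon\le V_\epsilon(\bar\tau)+sm\,V_0(\bar\tau)\le(1+sm)\,V_\epsilon(\bar\tau). \tag{2}$$

*Proof* Let $\bar y$ be the equilibrium at $\bar\tau$, with holdings $\bar x$. Let $(\tau,y)$ be feasible for (P), with holdings $x$.

*Portfolios as flows.* Take the account trees $\mathcal H_1,\dots,\mathcal H_N$ and the market tree $\mathcal H$, and identify their leaves. In the tree of account $\nu$, the arc from the parent of $A$ to $A$ carries $x^\nu(A)$. In the market tree, the arc from $A$ to its parent carries $\sum_\nu x^\nu(A)$. Flow is conserved except at the roots, whose supplies are fixed by the budgets. By Assumption B, $Y$ corresponds to the flows with these supplies that satisfy certain bounds on single arcs. Moreover, $p(0,\cdot)$ is a sum of convex functions of single arc flows.

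The difference between the flows of $y$ and $\bar y$ is a signed circulation. It can therefore be written as $\sum_C\kappa_C\chi_C$, where $\kappa_C>0$ and $\chi_C$ is the signed incidence vector of a simple cycle. The decomposition can be chosen *conformal*: on each arc of $C$, the sign of $\chi_C$ is that of the difference (see Ahuja et al. 1993, Sect. 3.5).

Cut a cycle at the leaves it visits. This gives paths between leaves, each inside one tree. A path from $k$ to $k'$ in the tree of $\nu$ decreases $x^\nu_k$ and increases $x^\nu_{k'}$. We call it a *swap*. A cycle is *rising* if $e_{k'}\ge e_k$ for all of its swaps.

Let $y'$ be obtained from $\bar y$ by adding the rising cycles, with their weights, and let $y''$ be obtained by adding the other cycles. By conformality, all their arc flows lie between those of $\bar y$ and $y$. Hence $y',y''\in Y$. Also, $y'+y''=y+\bar y$.

*The rising cycles.* If $g$ is convex and $h,h'$ have the same sign, then $g(a+h)+g(a+h')\le g(a)+g(a+h+h')$. Summing over arcs gives

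$$p(0,y')-p(0,\bar y)\le p(0,y)-p(0,y'').$$

Let $\Delta^\nu\ge0$ be the increase in the score $e^\top x^\nu$ of account $\nu$ from $\bar y$ to $y'$. It is also the increase from $y''$ to $y$. Since $\tau\le\bar\tau$,

$$\begin{aligned}p(\bar\tau,y')-p(\bar\tau,\bar y)&=p(0,y')-p(0,\bar y)-\bar\tau^\top\Delta\\&\le p(0,y)-p(0,y'')-\tau^\top\Delta\\&=p(\tau,y)-p(\tau,y'')\le\epsilon .\end{aligned}$$

Thus $y'\in SOL_\epsilon(\bar\tau)$, and $S(y')\le V_\epsilon(\bar\tau)$.

*The other cycles.* The market paths of a simple cycle are vertex-disjoint, since each leaf has only one market arc. So there are at most $s$ of them. A market path from $k$ to $k'$ increases the aggregate holding of $k$ and decreases that of $k'$, and these are the only changes in aggregate holdings. A unit of flow on any cycle therefore increases $S$ by at most $sm$.

A cycle that is not rising decreases some $x^\nu_k$ with $e_k\ge1$. By conformality and $x^\nu_k\ge0$, the cycles that decrease $x^\nu_k$ have total weight at most $\bar x^\nu_k$. Consequently,

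$$S(y'')-S(\bar y)\le sm\sum_{C\text{ not rising}}\kappa_C\le sm\sum_\nu\sum_{k:\,e_k\ge1}\bar x^\nu_k\le sm\,V_0(\bar\tau).$$

Now (2) follows from $S(y)=S(y')+S(y'')-S(\bar y)$ and $V_0\le V_\epsilon$. $\square$

For rational data and polyhedral $T$, this yields an efficient algorithm. Linear programming gives $\bar\tau$. If $\epsilon=0$, it remains to solve one convex quadratic program, which takes polynomial time (Kozlov et al. 1979). If $\epsilon>0$, computing $V_\epsilon(\bar\tau)$ requires one further convex program, with a single quadratic constraint.

The SCA method of Cesarone et al. (2023) computes the equilibrium $w^k$ at $\tau^k$. It then obtains $(\tau^{k+1},y^{k+1})$ by maximizing $S(y)$ over $T\times Y$ subject to a constraint that can be written as

$$p(\tau,y)-p(\tau,w^k)+\tfrac\beta2\|\tau-\tau^k\|^2\le\epsilon. \tag{3}$$

Here $\beta$ is chosen so that $p+\frac\beta2\|\tau\|^2$ is convex.

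**Corollary 3.2** *Under Assumptions A and B, if $\epsilon>0$ and $\tau^0=\bar\tau$, then every iterate $(\tau^k,y^k)$ with $k\ge1$ is a $(1+sm)$-approximation.*

*Proof* Constraint (3) replaces the convex value function of $p+\frac\beta2\|\tau\|^2$ by its tangent at $\tau^k$ (Cesarone et al. 2023, Proposition 3.3). Hence the iterates are feasible for (P). At $\tau=\tau^k$, the constraint describes exactly $SOL_\epsilon(\tau^k)$. It follows that $S(y^1)\ge V_\epsilon(\bar\tau)$ and $S(y^{k+1})\ge S(y^k)$ for $k\ge1$. Apply Theorem 3.1. $\square$

The condition on $\Omega$ cannot be dropped. One impact factor with unequal loadings already rules out every finite bound.

**Example 3.3** Let $\epsilon=0$, $e=(1,0,0,1)$, $T=[0,1]^2$ and $0<\delta\le1$. Both accounts have $\Sigma^\nu=0$. Their other data are

$$b^1=\delta,\quad v^1=u_1,\quad \mu^1=u_2,\quad Y_1=\operatorname{conv}\{u_1,u_2\},$$
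$$b^2=1,\quad v^2=u_3,\quad \mu^2=u_3,\quad Y_2=\operatorname{conv}\{u_3,u_4\}.$$

Take $\Omega=\frac\delta3(aa^\top+\frac14I)$ with $a=(0,1/\delta,1,0)$. In terms of $\xi=y^1_2$ and $\zeta=y^2_4$,

$$p=-\delta(1-\tau^1)\xi+(1-\tau^2)\zeta+\tfrac\delta6\big[(1+\delta^2)\xi^2+2\zeta^2+(\xi-\zeta)^2\big].$$

At $\bar\tau=(1,1)$, the minimizer is $(0,0)$ and the score is $\delta$. At $\tau=(0,1)$, the minimizer is $(1,1/3)$ and the score is $1/3$. The ratio is unbounded as $\delta\to0$.

## 4 Why the guarantee cannot be improved

Fix integers $s,m\ge1$ and a tolerance $\epsilon\ge0$. All instances in this section have unit budgets, risk-neutral accounts, full unit simplices as portfolio sets, and a positive definite $\Omega$ adapted to a partition into $s$ sectors. Their scores lie in $\{0,1,m\}$, and $\mathbf 1\in T\subseteq[0,1]^N$. We call such instances *plain*. They satisfy Assumptions A and B.

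### 4.1 From order books to multi-portfolio games

We first show that plain instances can simulate linear circulation problems.

An *order book* has liquid assets $B_1,\dots,B_s$ of score $0$ (brown), liquid assets $G_1,\dots,G_s$ of score $m$ (green), and illiquid assets of score $0$ or $1$. Sector $A_h$ contains $B_h$ and $G_h$, and $A_1$ also contains all illiquid assets. There are $q$ *orders*. An order $k\to k'$ exchanges up to one unit of asset $k$ for asset $k'$, and has a rational *premium* $r\in[-m,m]$. Every illiquid asset occurs in some order.

The graph of the book has one node for each illiquid asset and one *hub* $h$ for each pair $\{B_h,G_h\}$. Every order joins two distinct nodes. Given an integer $n$, we split each order among $n$ accounts, so that $N=nq$. An account $\nu$ of the order $k\to k'$ is an arc with capacity $1/n$ and unit profit

$$\pi^\nu\triangleq r+\tau^\nu(e_{k'}-e_k).$$

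A *circulation* is now a vector $z\in[0,1/n]^N$ that conserves flow at every node. For any $z\in[0,1/n]^N$, its score is

$$\sigma(z)\triangleq\sigma_0+\sum_\nu z^\nu(e_{k'}-e_k),\qquad\sigma_0\triangleq\sum_{\text{orders }k\to k'}e_k .$$

A *residual cycle* is a simple cycle that uses unsaturated arcs forwards and arcs with positive flow backwards. Its profit is the corresponding signed sum of the $\pi^\nu$. A circulation is *$\gamma$-stable* at $\tau$ if no residual cycle has profit greater than $\gamma$.

For an integer $W$, we turn the book into a game as follows. Let $n=W^2$. An account $\nu$ of the order $k\to k'$ has $b^\nu=1$, $\rho^\nu=0$, $\Sigma^\nu=0$ and $v^\nu=u_k$, and $Y_\nu$ is the unit simplex. Its expected return is $0$ on $k$, $r$ on $k'$, and $-W$ on every other asset. Finally,

$$\Omega\triangleq\frac1n\Big[W\sum_{k\text{ illiquid}}u_ku_k^\top+W\sum_{h=1}^s\mathbf 1_{A_h}\mathbf 1_{A_h}^\top+\frac1WI\Big]. \tag{4}$$

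**Proposition 4.1** *Given an order book and $\gamma,\eta\in(0,1]$, one can choose $W$, polynomial in $q$, $1/\gamma$ and $1/\eta$, with the following property. For every $\tau\in[0,1]^N$ and every $y\in SOL_\epsilon(\tau)$, there is a circulation $z$ that is $\gamma$-stable at $\tau$ and satisfies $|S(y)/n-\sigma(z)|\le\eta$.*

*Proof* Let $W\ge\max\{2m,\epsilon\}$. The symbol $\lesssim$ hides factors that are polynomial in $q$ and independent of $W,\gamma,\tau,y$. Note that $K\le2s+2q$ and $|\pi^\nu|\le2m$.

Let $z^*$ be a circulation of maximum profit. Consider the portfolios with trades $d^\nu=nz^{*\nu}(u_{k'}-u_k)$. Their aggregate trade vanishes on illiquid assets and sums to zero on each sector. Thus $d^\top\Omega d/(2n)=\|d/n\|^2/(2W)\le q^2/W$. Also, $(d^\nu)^\top\Omega d^\nu\le6W/n$, so the individual impact terms contribute at most $3q/W$ to $p/n$. Since $\epsilon/n\le1/W$, the given point $y$ satisfies

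$$p(\tau,y)/n\le-\pi^\top z^*+5q^2/W. \tag{5}$$

From now on, $d$ is the aggregate trade of $y$. Put $\hat z^\nu=y^\nu_{k'}/n$ and

$$\zeta=\frac1n\sum_\nu(1-y^\nu_k-y^\nu_{k'}),\qquad J=\sum_{k\text{ illiquid}}\Big(\frac{d_k}n\Big)^2+\sum_h\Big(\frac{d(A_h)}n\Big)^2 .$$

Moving a unit from $k$ to an asset other than $k'$ loses at least $W-m\ge W/2$ in return plus incentive. Hence (1) gives $p(\tau,y)/n\ge-\pi^\top\hat z+\frac W2(\zeta+J)$. With (5), we obtain

$$\pi^\top(z^*-\hat z)+\tfrac W2(\zeta+J)\le5q^2/W. \tag{6}$$

The first term is at least $-2mq$, so $\zeta+J\lesssim1/W$. At each node, the imbalance of $\hat z$ differs by at most $\zeta$ from the sum of $d_k/n$ over the assets of that node. The total absolute imbalance is therefore $\lesssim W^{-1/2}$.

Decompose $\hat z$ into directed cycles and directed paths between unbalanced nodes, and delete the paths. Their total weight is at most the total imbalance, and each has fewer than $K$ arcs. This leaves a circulation $z^\circ$ with $\|z^\circ-\hat z\|_1\lesssim W^{-1/2}$. By (6), we also have $\pi^\top(z^*-z^\circ)\lesssim W^{-1/2}$.

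As in Ekeland's variational principle, let $z$ maximize $\pi^\top z-\frac\gamma K\|z-z^\circ\|_1$ over all circulations. A residual cycle has at most $K$ arcs. If its profit exceeded $\gamma$, a small push along it would improve this objective. So $z$ is $\gamma$-stable. Comparison with $z^\circ$ gives

$$\|z-z^\circ\|_1\le\tfrac K\gamma\,\pi^\top(z^*-z^\circ)\lesssim\gamma^{-1}W^{-1/2}.$$

Finally, $|S(y)/n-\sigma(z)|\le m\zeta+m\|z-\hat z\|_1\lesssim\gamma^{-1}W^{-1/2}$. This is at most $\eta$ for a polynomially large $W$. $\square$

### 4.2 A tight example

A *chain* from an illiquid asset $Q$ of score $0$ consists of the $s$ orders

$$Q\to G_2,\quad B_2\to G_3,\quad\dots,\quad B_s\to G_1,$$

each with premium $-m$. For $s=1$, it is the single order $Q\to G_1$. A chain is a path from $Q$ to hub 1. Its arcs have profits $m(\tau^\nu-1)\le0$, with equality at rate one.

In all our books, only chain orders involve a green asset or a hub other than hub 1. By conservation, each of the $s$ stages carries the same total flow, summed over all chains. We call it $\varphi(z)$. Illiquid assets have no net trade, so every circulation satisfies

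$$\sigma(z)=\sigma_0+sm\,\varphi(z). \tag{7}$$

Our first book is specified by a number $t\in(0,1)$, a finite set $\mathcal I$ of *cells*, and disjoint nonempty sets $O_i$ of *options*, $i\in\mathcal I$. Cell $i$ has an illiquid asset $P_i$ of score $1$ and an illiquid asset $Q_i$ of score $0$. Its orders are:

- for each option in $O_i$, an *entry* order $B_1\to P_i$ with premium $-t$;
- one *exit* order $P_i\to Q_i$ with premium $0$;
- one chain from $Q_i$.

Here $\sigma_0=|\mathcal I|$. Each cell carries at most one unit, and $\varphi(z)$ is the total flow through the cells.

Call an option $o\in O_i$ *open* if $\tau^\nu-\tau^\lambda\ge t-\gamma$ for some entry account $\nu$ of $o$ and some exit account $\lambda$ of $i$. Call it *wide open* if $\tau^\nu-\tau^\lambda>t+\gamma$ for all such pairs.

**Proposition 4.2** *Let $z$ be $\gamma$-stable at $\tau\in[0,1]^N$.*

*(i) Every cell with positive flow has an open option.*

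*(ii) If all chain accounts have rate one, every cell with a wide open option carries one unit.*

*Proof* Every simple directed cycle consists of an entry arc $\nu$, an exit arc $\lambda$ of the same cell, and one arc from each chain stage. Its profit is at most $\tau^\nu-\tau^\lambda-t$, with equality if the chain rates are one.

A cell with positive flow lies on such a cycle whose arcs all carry flow. The reverse cycle is residual, which proves (i).

Suppose a cell carries less than one unit. Then each of its entry orders, its exit order and its first chain order has an unsaturated arc. So does every later stage, since its capacity is $|\mathcal I|>\varphi(z)$. A wide open option would give a residual cycle of profit greater than $\gamma$. This proves (ii). $\square$

**Proposition 4.3** *For every $\alpha<1+sm$, there is a plain instance with $T=[0,1]^N$ and $OPT_\epsilon>\alpha V_\epsilon(\mathbf 1)$.*

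*Proof* Take one cell with one option, $t=3/4$ and $\gamma=1/8$. At $\tau=\mathbf 1$, the option is not open. Propositions 4.1 and 4.2, with (7), give $V_\epsilon(\mathbf 1)\le n(1+\eta)$. Lowering the exit rates to zero makes the option wide open, so $OPT_\epsilon\ge n(1+sm-\eta)$. Choose $\eta$ small. $\square$

### 4.3 Hardness of approximation

We use three known results, each valid for every fixed $\delta>0$.

**(H1)** For some finite alphabet, consider bipartite graphs with a nonempty set of admissible label pairs on each edge. It is NP-hard to distinguish graphs where some vertex labeling satisfies all edges from graphs where every labeling satisfies at most a fraction $\delta$ of them (Arora et al. 1998; Raz 1998).

**(H2)** Assume the Unique Games Conjecture (Khot 2002). It is NP-hard to distinguish directed graphs with an induced acyclic subgraph on at least a fraction $1-\delta$ of the vertices from those where every induced acyclic subgraph has at most a fraction $\delta$ of the vertices (Svensson 2013, Theorem 1.1).

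**(H3)** For formulas with three literals per clause, it is NP-hard to distinguish satisfiable formulas from those where at most a fraction $7/8+\delta$ of the clauses can be satisfied (Håstad 2001).

**Theorem 4.4** *Fix $s,m\ge1$, $\epsilon\ge0$ and $1\le\alpha<1+sm$.*

*(i) Finding an $\alpha$-approximation is NP-hard on plain instances in which $T$ is a polytope given by linear inequalities.*

*(ii) Under the Unique Games Conjecture, this remains true when $T$ is defined by $0\le\tau\le\mathbf 1$ and inequalities of the form $\tau^\nu\le\tau^\lambda$.*

*Proof* In both parts we construct a book of cells and a set $T\ni\mathbf 1$ with two properties. For a positive input, some $\tau\in T$ forces $\varphi(z)\ge(1-\delta)|\mathcal I|$ for every $\gamma$-stable $z$. For a negative input, $\varphi(z)\le\delta|\mathcal I|$ for every $\tau\in T$ and every $\gamma$-stable $z$.

Proposition 4.1 with $\eta=\delta$ then gives an instance of polynomial size. By (7), the two cases yield, respectively,

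$$\frac{OPT_\epsilon}{n|\mathcal I|}\ge1+sm(1-\delta)-\delta\qquad\text{and}\qquad\frac{OPT_\epsilon}{n|\mathcal I|}\le1+sm\delta+\delta .$$

For small $\delta$, an $\alpha$-approximation distinguishes them.

(i) We reduce from (H1), using the conflict relation of Feige et al. (1996). The cells are the edges, and the options are their admissible label pairs. Two options of different cells *conflict* if they give different labels to a common vertex. Set $t=3/4$ and $\gamma=1/8$. For every two conflicting options $o\in O_i$ and $o'\in O_{i'}$, impose

$$(\tau^\nu-\tau^\lambda)+(\tau^{\nu'}-\tau^{\lambda'})\le1 \tag{8}$$

for all entry accounts $\nu,\nu'$ of $o,o'$ and all exit accounts $\lambda,\lambda'$ of $i,i'$. These polynomially many inequalities define $T\subseteq[0,1]^N$, and $\mathbf 1$ satisfies them.

Suppose a labeling satisfies all edges. Give rate one to the chain accounts and to the entry accounts of the options selected by the labeling. Give rate zero to all other accounts. Selected options do not conflict, so (8) holds. Every cell has a wide open option, and $\varphi(z)=|\mathcal I|$.

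Conversely, let $\tau\in T$. Two open options cannot conflict, since $5/8+5/8>1$. Choose one open option in each cell with positive flow. These choices extend to a labeling that satisfies all the corresponding edges. For a negative input, $\varphi(z)\le\delta|\mathcal I|$ follows.

(ii) We reduce from (H2). The cells are the vertices, each with one option. Set $t=1/(2|\mathcal I|)$ and $\gamma=1/(4|\mathcal I|)$. For each arc $(i,i')$, impose $\tau^\nu\le\tau^\lambda$ for all entry accounts $\nu$ of $i$ and all exit accounts $\lambda$ of $i'$.

Given an induced acyclic subgraph, number its vertices $1,2,\dots$ in topological order. Give vertex number $j$ the entry rate $j/|\mathcal I|$ and the exit rate $(j-1)/|\mathcal I|$. Give all other vertices entry rate zero and exit rate one, and give the chains rate one. This vector belongs to $T$, and every numbered cell has a wide open option. For a positive input, we get $\varphi(z)\ge(1-\delta)|\mathcal I|$.

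Conversely, let $\tau\in T$. If the option of $i$ is open and $(i,i')$ is an arc, the smallest exit rate of $i$ is strictly below that of $i'$. The cells with positive flow therefore induce an acyclic subgraph. For a negative input, $\varphi(z)\le\delta|\mathcal I|$. $\square$

**Remark 4.1** A proof of the Unique Games Conjecture has been announced (OpenAI 2026). It would make part (ii) unconditional. None of our other results uses the conjecture.

When $T$ is a box, the conflicts have to come from the market itself. They can be created there at the cost of a constant factor.

**Theorem 4.5** *Fix $s,m\ge1$, $\epsilon\ge0$ and $1\le\alpha<1+sm/100$. Finding an $\alpha$-approximation is NP-hard on plain instances with $T=[0,1]^N$.*

*Proof* By (H3), it is NP-hard to decide whether a formula with $M$ clauses is satisfiable or at most $22M/25$ of its clauses can be satisfied. By repeating all clauses, we may assume that $25$ divides $M$. Let $c_j$ be the number of occurrences of variable $j$, so that $\sum_jc_j=3M$.

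Introduce an illiquid asset $P_j$ of score $1$ for each variable. Introduce illiquid assets of score $0$: an asset $L_\ell$ for each literal, an asset $R_C$ for each clause, and one asset $Q$. The book has $3M/25$ chains from $Q$ and the following orders.

| Order | Copies | Premium | Unit profit |
|---|---|---|---|
| $B_1\to P_j$ | $2c_j$ | $-1$ | $\tau^\nu-1$ |
| $P_j\to L_\ell$, for each of the two literals $\ell$ of $j$ | $2c_j$ | $0$ | $-\tau^\nu$ |
| $L_\ell\to B_1$, for each of the two literals $\ell$ of $j$ | $c_j$ | $3/4$ | $3/4$ |
| $L_\ell\to R_C$, for $\ell\in C$ | $1$ | $0$ | $0$ |
| $R_C\to Q$ | $1$ | $1/4$ | $1/4$ |
| $Q\to B_1$ | $22M/25$ | $1/4$ | $1/4$ |

Here $\sigma_0=4\sum_jc_j=12M$. Let $\gamma=1/8$.

*Satisfiable formulas.* Fix a satisfying assignment. Give rate zero to the accounts of $P_j\to L_\ell$ with $\ell$ true, and rate one to all others. Let $z$ be $\gamma$-stable. A directed cycle through a false literal has profit at most $-1/4$, so false literals carry no flow.

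Suppose a clause $C$ carries less than one unit. Let $\ell\in C$ be a true literal, with variable $j$. The order $L_\ell\to R_C$ is unsaturated. Hence the flow through $L_\ell$, which equals the flow through $P_j$, is less than $2c_j$. The flow through $Q$ is less than $M$, so there is an unsaturated path from $Q$ to hub 1. We obtain a residual cycle through $P_j,L_\ell,R_C,Q$ of profit at least $1/4$, a contradiction.

Thus $Q$ carries $M$ units. This saturates all its outgoing orders, and $\varphi(z)=3M/25$.

*Formulas with at most $22M/25$ satisfiable clauses.* Let $\tau\in[0,1]^N$, let $z$ be $\gamma$-stable, and suppose $\varphi(z)>0$. The orders $Q\to B_1$ must be saturated. Otherwise, one of their arcs and the reverse of a flow-carrying chain path would form a residual cycle of profit at least $1/4$. Hence $Q$ carries more than $22M/25$ units, and more than $22M/25$ clauses carry flow.

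Call a literal *live* if it sends flow to a clause. A live literal $\ell$ of variable $j$ starts a flow-carrying path through $Q$ to hub 1, of profit at most $1/2$. So the orders $L_\ell\to B_1$ are saturated, since otherwise there would be a residual cycle of profit at least $3/4-1/2$. Thus $L_\ell$ carries more than $c_j$ units. Since $P_j$ receives at most $2c_j$ units, at most one literal of each variable is live.

Setting the live literals to true satisfies every clause that carries flow, a contradiction. Therefore $\varphi(z)=0$.

By (7) and Proposition 4.1, the two cases give, respectively,

$$OPT_\epsilon/n\ge12M\Big(1+\frac{sm}{100}\Big)-\eta\qquad\text{and}\qquad OPT_\epsilon/n\le12M+\eta. \tag{9}$$

For small $\eta$, an $\alpha$-approximation distinguishes them. $\square$

With binary scores and unit budgets, $S(y)/N$ is the share of capital invested in assets of score one. For many sectors, the gap in (9) covers almost the whole range of this share.

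**Corollary 4.6** *Fix $\epsilon\ge0$ and $0<\delta<1/2$. On instances satisfying Assumption A, with binary scores, unit budgets, long-only portfolios and $T=[0,1]^N$, it is NP-hard to distinguish $OPT_\epsilon\ge(1-\delta)N$ from $OPT_\epsilon\le\delta N$.*

*Proof* Take $m=1$ in the last construction. It has $q=(722+3s)M/25$ orders, and $N=nq$. Up to an error $\eta/q$, the two bounds on $OPT_\epsilon/N$ given by (9) are

$$\frac{300+3s}{722+3s}\qquad\text{and}\qquad\frac{300}{722+3s}.$$

Choose $s$ to be a large constant and $\eta$ small. $\square$

## 5 Conclusions

In hierarchical markets with a greatest admissible incentive vector, the SCA method of Cesarone et al. (2023), started at that vector, is within a factor $1+sm$ of the global optimum after one iteration. Over polyhedral incentive sets, no polynomial-time method has a smaller worst-case factor unless P = NP. The factor depends only on the rating scale and on the width of the classification that governs market impact. For the unrestricted model, no polynomial-time method has any constant factor unless P = NP.

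These are worst-case statements, and the hard instances use many accounts with different expectations. Two questions remain open. For boxes, we have only placed the approximation threshold between $1+sm/100$ and $1+sm$. We also do not know the threshold when all accounts share the same expectations and current positions.
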